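\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof That Neural Networks\\ Recover the Central Mean Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Yu showed that the first layer of a rank-regularized ReLU network, fitted by least squares, consistently estimates the central mean subspace. This paper gives a short proof of their theorem from calculus, linear algebra and basic probability. The main step obtains a finite net for networks with unbounded weights by applying the intermediate value theorem off the zero set of a single polynomial. No approximation rate, VC theory, truncation or M-estimation theorem is needed. The argument also weakens the hypotheses: a continuous link and finite noise variance suffice, and the depth may diverge at any rate $o(\sqrt n)$.
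\end{abstract}

\section{Introduction}

A feedforward neural network whose first layer is a linear map onto $d$ coordinates selects a subspace of the covariates while it fits the response. With $\cL$ hidden layers, such a network computes
\begin{equation}
f(x)=\phi_{\cL}\circ\sigma\circ\phi_{\cL-1}\circ\cdots\circ\sigma\circ\phi_0(B^{\T}x),
\label{Eq: network}
\end{equation}
where $B\in\real^{p\times d}$, the maps $\phi_i(z)=W_i^{\T}z+b_i$ are affine, and $\sigma(t)=\max(t,0)$ acts on each coordinate. Whether it selects the right subspace is a question of sufficient dimension reduction (SDR). Suppose that $(x,y)\in\real^p\times\real$ obeys
\begin{equation}
y=f_0(B_0^{\T}x)+\epsilon,\qquad \E(\epsilon| x)=0,\qquad \var(\epsilon| x)=\nu^2,
\label{Eq: model}
\end{equation}
with $f_0$ and $B_0\in\real^{p\times d}$ unknown. Under an identifiability condition, the columns of $B_0$ span the central mean subspace of \citet{cook2002}. \citet{kapla2022} used networks of the form \eqref{Eq: network} to estimate this subspace, and \citet{tang2024} studied a broader bottleneck architecture with bounded weights. The main theorem of \citet{xu2024}, their Theorem 2, states that the least squares estimate of the subspace is consistent, with no bound on the weights.

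Their proof, the only one we know, has three components. It imports the sharp approximation rate of \citet{shen2020}. It uses a uniform deviation bound, whose proof is deferred to a supplement. Finally, it applies a consistency theorem of \citet{vaart1998} in an auxiliary metric on subspaces and link functions. The deviation bound is the essential difficulty, because unbounded weights cannot be rounded to a finite grid. The standard route to such a bound starts from the theorem of \citet{warren1968}, partitions the parameter space layer by layer to bound the pseudodimension \citep{bartlett2019}, converts pseudodimension into covering numbers \citep{anthony1999}, and truncates the response.

Our proof rests on the observation that one never needs to know which hidden units are active. At a fixed input, the output is continuous in the parameters and always equals one of finitely many polynomials. It can therefore cross a level $t$ only where one of these polynomials equals $t$. Multiplying over all polynomials, sample points and levels in a grid gives one polynomial $P$. On each connected component of $\{P\ne0\}$, every fitted value is trapped between grid levels, so one network per component is a net. A dimension count bounds the number of components. The other two parts of the original proof can then be dropped: one fixed maximum of cones serves as the approximating network, and Markov's inequality turns small risk into subspace recovery.

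Several ingredients are borrowed, although all are proved below. Listing the polynomials produced by all branches of a computation is due to \citet{goldberg1995}, whose argument is the closest to ours. They also track the signs of the branching tests, which continuity allows us to skip. Lemma \ref{Lem: components} is a weak form of Warren's bound, and its proof uses the perturbation by even powers from the critical point method \citep{basu2006}. The cones come from \citet{mcshane1934}, and their evaluation by a narrow network follows \citet{hanin2019} and \citet{hanin2017}. Lemma \ref{Lem: deviation} uses classical symmetrization and the finite maximal inequality of \citet{massart2000}. Our contribution is the direct passage from continuity to a net, and the short proof that results. Up to logarithmic factors, the entropy bound itself already follows from known pseudodimension bounds.

We write $\Pi_B$ for the column space of $B$ and $\pi_B$ for the orthogonal projection onto it. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute coordinate. We set $\Psi_d=\{B\in\real^{p\times d}:B^{\T}B=I_d\}$ and $m_0(x)=f_0(B_0^{\T}x)$.

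\section{Theoretical Justifications}

\subsection{Population-Level Unbiasedness}

As in \citet{xu2024}, $d$ is known, $B_0\in\Psi_d$, and $x$ takes values in $\cX=\{v\in[0,1]^p:\|v\|_2\le1\}$. Let $\cF_{\cL,\cM,\cR}$ consist of the networks \eqref{Eq: network} with $B\in\Psi_d$, at most $\cM$ units in each hidden layer, and $\sup_{\cX}|f|\le\cR$. A network is understood to come with its parameters, and $\cT(f)$ is its matrix $B$. Its risk is $L(f)=\E[y-f(x)]^2$, and its excess risk is $\cE(f)=L(f)-\nu^2$.

Xu and Yu measure subspace error by $\|\pi_B-\pi_{B_0}\|_F$ in their population result, and by $\min_{Q^{\T}Q=I_d}\|B_0-BQ\|_2$ in their sample result. Let $\dist(B,B_0)$ stand for either one. Both vanish exactly when $\Pi_B=\Pi_{B_0}$.

\begin{assumption}[Continuity]
The index $B_0^{\T}x$ lies almost surely in a compact set $K$ on which $f_0$ is continuous and $|f_0|\le\cR_0$, where $\cR_0>0$.
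\label{Asm: continuity}
\end{assumption}

\begin{assumption}[Sharpness]
To each $\delta>0$ there corresponds $M(\delta)>0$ such that $\E\{\var[m_0(x)| B^{\T}x]\}>M(\delta)$ for all $B\in\Psi_d$ with $\dist(B,B_0)>\delta$.
\label{Asm: sharpness}
\end{assumption}

Assumption \ref{Asm: continuity} relaxes their Assumption 1, which requires H\"older continuity of order $\alpha\in(0,1]$ on $K=[0,1]^d$, the set their proofs treat as containing the index. Assumption \ref{Asm: sharpness} is their Assumption 2 or 4, according to the choice of distance. We do not need their Assumption 3, an exponential moment for $y$.

\begin{theorem}
Let Assumptions \ref{Asm: continuity} and \ref{Asm: sharpness} hold, and fix $\cR\ge\cR_0$. If $f_k^*$ minimizes $L$ over $\cF_{\cL_k,\cM_k,\cR}$ up to an error $o(1)$, where $\cL_k\to\infty$ and $\cM_k\ge d+2$, then
$$
\dist(\cT(f_k^*),B_0)\to0.
$$
If $f^*$ minimizes $L$ over $\bigcup_{\cL,\cM}\cF_{\cL,\cM,\cR}$, then $\Pi_{\cT(f^*)}=\Pi_{B_0}$.
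\label{Thm: population}
\end{theorem}

Theorem 1 of \citet{xu2024} asserts equality of the subspaces as depth and width tend to infinity. The two statements above cover both ways of taking that limit.

\subsection{Sample Estimation Consistency}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent draws from model \eqref{Eq: model}, and put $L_n(f)=n^{-1}\sum_{i=1}^n[Y_i-f(X_i)]^2$. Let $\hat f_n\in\cF_{\cL,\cM,\cR}$ be any measurable estimator with
$$
L_n(\hat f_n)\le\inf_{f\in\cF_{\cL,\cM,\cR}}L_n(f)+\gamma_n,
$$
where the constants $\gamma_n\ge0$ tend to zero. Exact least squares is the case $\gamma_n=0$.

\begin{theorem}
Let Assumptions \ref{Asm: continuity} and \ref{Asm: sharpness} hold, and fix $\cR\ge\cR_0$. If $\cL\to\infty$, $\cL=o(\sqrt n)$ and $d+2\le\cM=O(1)$, then
$$
\dist(\cT(\hat f_n),B_0)\stackrel{P}{\longrightarrow}0.
$$
\label{Thm: consistency}
\end{theorem}

Xu and Yu take $\cL=O(n^{d/(2d+8\alpha)})$ and $\cM=O(1)$. Since $d/(2d+8\alpha)<1/2$, Theorem \ref{Thm: consistency} contains their theorem. Our lower bounds on depth and width are implicit in their notation: in their proof the depth has exactly the stated order and the width exceeds $3^{d+3}$. Some lower bound is unavoidable. For example, when $\cM<d<p$, the network sees $B$ only through $BW_0$, which does not determine $\Pi_B$.

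They also index the class by its number of parameters $\mathcal S$, which their theorem leaves unspecified and their proof takes from the approximating network. Prescribing $\mathcal S$ selects a subclass of $\cF_{\cL,\cM,\cR}$. Our final bound \eqref{Eq: oracle} holds for least squares over any nonempty subclass, so it gives consistency whenever the approximation error of the subclass vanishes. This covers their choice and, by Lemma \ref{Lem: approximation}, every architecture whose hidden widths lie between $d+2$ and $\cM$.

\section{Proofs}

\subsection{Proof of Theorem 1}

A network $f$ is a function of $\cT(f)^{\T}x$, and the conditional mean is the best predictor in mean square. Since $\E(\epsilon| x)=0$, Assumption \ref{Asm: sharpness} gives, for every $\delta>0$,
\begin{equation}
\cE(f)=\E[m_0(x)-f(x)]^2\ge\E\{\var[m_0(x)|\cT(f)^{\T}x]\}\ge M(\delta)\,1\{\dist(\cT(f),B_0)>\delta\}.
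\label{Eq: sharpness}
\end{equation}
Both theorems thus reduce to showing that an excess risk is small.

\begin{lemma}
Under Assumption \ref{Asm: continuity}, $\inf\{\cE(g):g\in\cF_{\cL,d+2,\cR_0}\}\to0$ as $\cL\to\infty$.
\label{Lem: approximation}
\end{lemma}

\begin{proof}
Fix $\zeta>0$. As $f_0$ is bounded and uniformly continuous on $K$, there is $A>0$ such that $|f_0(z)-f_0(z')|\le\zeta+A\|z-z'\|_\infty$ for $z,z'\in K$. Choose $z_1,\ldots,z_J\in K$ so that every point of $K$ is within $\zeta/A$ of one of them, and set
$$
h(z)=\max\Big\{-\cR_0,\ \max_{j\le J}\big[f_0(z_j)-A\|z-z_j\|_\infty\big]\Big\}.
$$
Then $|h|\le\cR_0$ everywhere. For $z\in K$, every term is at most $f_0(z)+\zeta$, and the term of the nearest $z_j$ is at least $f_0(z)-3\zeta$. Hence $g(x)=h(B_0^{\T}x)$ has $\cE(g)\le9\zeta^2$.

To compute $g$ on $\cX$, keep $d+2$ scalar registers $(z,u,v)$, initially $(B_0^{\T}x,-\cR_0,0)$. At each stage they are bounded on $\cX$ and are affine functions of the current layer. Use one unit per register, together with the identities
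$$
w=\sigma(w+c)-c\quad(c\text{ large}),\qquad \max(w,a)=a+\sigma(w-a).
$$
One layer can then reset a register to zero, or replace it by its maximum with an affine function of the other registers, while copying the others. For each $j$, reset $v$ and take its maximum with each of the $2d$ coordinates of $\pm(z-z_j)$, which gives $v=\|z-z_j\|_\infty$. Then replace $u$ by $\max\{u,f_0(z_j)-Av\}$. After $(2d+2)J$ layers, $u=h(z)$. Any further layers copy the registers, and the last affine map outputs $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: population}]
Lemma \ref{Lem: approximation} gives $\cE(f_k^*)\to0$ and $\cE(f^*)=0$. Apply \eqref{Eq: sharpness} for each $\delta>0$.
\end{proof}

\subsection{Proof of Theorem 2}

Abbreviate $\cF=\cF_{\cL,\cM,\cR}$. By adding zero units, assume that every hidden layer has exactly $\cM$ units. Collect the entries of $B$ and of all $W_i,b_i$ in a vector $\theta\in\real^s$, so that $s=O(\cM^2\cL)$. Formula \eqref{Eq: network} defines $f_\theta$ for every $\theta\in\real^s$, whether or not $f_\theta\in\cF$. Put
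$$
H_n=s\{\cM\cL+\log(4n)\}.
$$

\begin{lemma}
If $P$ is a nonzero polynomial on $\real^s$ of degree at most $D$, then $\{P\ne0\}$ has at most $(2D+1)^s$ connected components.
\label{Lem: components}
\end{lemma}

\begin{proof}
Take $N$ distinct components. They are open, and $P$ vanishes on their boundaries. For small $\eta>0$, the polynomial
$$
F(\theta)=P(\theta)^2-\eta\sum_{j=1}^s\theta_j^{2D+2}
$$
is positive somewhere in each of them. It is nonpositive on their boundaries and tends to $-\infty$ at infinity, so it has a local maximum in each. This gives a set $\Gamma$ of $N$ points at which
$$
(2D+2)\,\eta\,\theta_j^{2D+1}=\partial_j(P^2)(\theta),\qquad j=1,\ldots,s.
$$
The right side has degree less than $2D+1$. Therefore, on $\Gamma$, any monomial with an exponent above $2D$ equals a polynomial of smaller total degree. By induction, the $(2D+1)^s$ monomials with all exponents at most $2D$ span the polynomial functions on $\Gamma$. Every function on a finite set is a polynomial function, so this space has dimension $N$.
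\end{proof}

\begin{lemma}
For any $x_1,\ldots,x_n\in\cX$, there is a set $\cN\subset\cF$ with $|\cN|\le e^{2H_n}$ such that every $f\in\cF$ has some $f'\in\cN$ with $\max_i|f(x_i)-f'(x_i)|\le\cR/n$.
\label{Lem: net}
\end{lemma}

\begin{proof}
For $a\in\{0,1\}^{\cM\cL}$, replace the activation of the $k$th hidden unit by multiplication by $a_k$. The output at $x_i$ becomes a polynomial $q_{a,i}(\theta)$ of degree at most $\cL+2$. It is nonconstant, because it contains the output bias with coefficient one. For every $\theta$ and $i$, we have $f_\theta(x_i)=q_{a,i}(\theta)$ for some $a$. Let $G=\{k\cR/n:k=-n,\ldots,n\}$ and
$$
P(\theta)=\prod_{i=1}^n\ \prod_{a\in\{0,1\}^{\cM\cL}}\ \prod_{t\in G}\,[q_{a,i}(\theta)-t].
$$
This polynomial is nonzero and has degree at most $D=n(2n+1)(\cL+2)2^{\cM\cL}$. Since $2D+1\le(4n\,2^{\cM\cL})^2$, Lemma \ref{Lem: components} shows that $\{P\ne0\}$ has at most $e^{2H_n}$ components. Their closures cover $\real^s$, because $\{P\ne0\}$ is dense.

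On a component $C$, the continuous function $\theta\mapsto f_\theta(x_i)$ avoids $G$, so it stays in one interval of $\real\setminus G$. On $\overline C$ it stays in the closure of that interval, which meets $[-\cR,\cR]$ in a set of diameter at most $\cR/n$. Thus any two members of $\cF$ with parameters in $\overline C$ differ by at most $\cR/n$ at each $x_i$. Form $\cN$ by choosing one member of $\cF$ from each $\overline C$ that contains one.
\end{proof}

\begin{lemma}
Under Assumption \ref{Asm: continuity} and for $\cR\ge\cR_0$,
$$
\E\sup_{f\in\cF}[L(f)-L_n(f)]\le12\cR(2\cR+\nu)\sqrt{H_n/n}.
$$
\label{Lem: deviation}
\end{lemma}

\begin{proof}
The suprema below are measurable, since continuity in $\theta$ reduces them to a countable dense set of parameters. Let $\ell_f(x,y)=f(x)^2-2yf(x)$, which differs from the squared loss by a term free of $f$. Take an independent copy $(Z_i')$ of the sample and independent uniform signs $(\xi_i)$. By Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$,
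\begin{equation}
\E\sup_{f\in\cF}[L(f)-L_n(f)]\le\frac1n\E\sup_{f\in\cF}\sum_i\xi_i[\ell_f(Z_i')-\ell_f(Z_i)]\le\frac2n\E\sup_{f\in\cF}\sum_i\xi_i\ell_f(Z_i).
\label{Eq: symmetrization}
\end{equation}

Fix the sample and take $\cN$ from Lemma \ref{Lem: net}. Put $c_i=2\cR(\cR+|Y_i|)$ and $V=(\sum_ic_i^2)^{1/2}$. The function $t\mapsto t^2-2Y_it$ vanishes at zero and is $(c_i/\cR)$-Lipschitz on $[-\cR,\cR]$. Hence $|\ell_f(Z_i)|\le c_i$, and replacing $f$ by its neighbor in $\cN$ changes the last sum in \eqref{Eq: symmetrization} by at most $\sum_ic_i/n\le V$. With $\lambda=2\sqrt{H_n}/V$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
$$
\E_\xi\max_{f\in\cN}\sum_i\xi_i\ell_f(Z_i)\le\frac1\lambda\log\sum_{f\in\cN}\prod_i\cosh[\lambda\ell_f(Z_i)]\le\frac{2H_n}{\lambda}+\frac{\lambda V^2}{2}=2V\sqrt{H_n}.
$$
As $H_n\ge1$, the right side of \eqref{Eq: symmetrization} is at most $6\sqrt{H_n}\,\E V/n$. Finally, $(\E y^2)^{1/2}\le\cR+\nu$, so $\E V\le(n\E c_1^2)^{1/2}\le2\cR(2\cR+\nu)\sqrt n$.
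\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: consistency}]
For any fixed $g\in\cF$, the definition of $\hat f_n$ yields
$$
L(\hat f_n)\le L_n(g)+\gamma_n+\sup_{f\in\cF}[L(f)-L_n(f)].
$$
Take expectations, note that $\E L_n(g)=L(g)$, and apply \eqref{Eq: sharpness} and Lemma \ref{Lem: deviation}:
\begin{equation}
M(\delta)\,\mathbb P\{\dist(\cT(\hat f_n),B_0)>\delta\}\le\E\,\cE(\hat f_n)\le\inf_{g\in\cF}\cE(g)+\gamma_n+12\cR(2\cR+\nu)\sqrt{\frac{H_n}{n}}.
\label{Eq: oracle}
\end{equation}
The same holds for any nonempty subclass of $\cF$, since the supremum can only decrease. For $\cF$ itself, the infimum tends to zero by Lemma \ref{Lem: approximation}. Also $\gamma_n\to0$ and $H_n=O(\cL^2+\cL\log n)=o(n)$. The probability therefore tends to zero for every $\delta>0$.
\end{proof}

\section{Discussion}

Consistency of the first layer needs one good comparison network and a net of size $e^{o(n)}$, and crude constructions supply both. Because \eqref{Eq: oracle} holds for each $n$, it also allows the width to grow. The conclusion of Theorem \ref{Thm: consistency} persists whenever $\cL\to\infty$, $\cM\ge d+2$ and $\cM^2\cL(\cM\cL+\log n)=o(n)$.

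Lemma \ref{Lem: approximation} does not reproduce the prediction rate $n^{-2\alpha/(d+4\alpha)}(\log n)^3$ that Xu and Yu derive as an intermediate step. That rate appears in neither of their theorems, but it can be recovered by restoring their approximation input. For $\alpha$-H\"older $f_0$ on $K=[0,1]^d$, Theorem 1.1 of \citet{shen2020} gives uniform error $O(\cL^{-2\alpha/d})$ at a constant width depending on $d$, and one more layer clips the output to $[-\cR_0,\cR_0]$. At that width, with $\cL\asymp n^{d/(2d+8\alpha)}$ and $\gamma_n=0$, inequality \eqref{Eq: oracle} gives $\E\,\cE(\hat f_n)=O(n^{-2\alpha/(d+4\alpha)})$, with no logarithmic factor and under finite variance alone. A rate for the subspace would further require a quantitative lower bound on $M(\delta)$.

\end{document}
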